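\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gnd}{\mathcal{G}_{n,d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\title{Majority Opinion Diffusion against a Strong Attacker:\\ Tight Thresholds on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $\alpha n$ seed nodes of an $n$-node graph are colored, a $(1/2+\epsilon)$ fraction of them white and the rest black. The colors then spread by irreversible local majority votes, with fair coins breaking ties. A strong attacker chooses the seeds and their colors, and wins if in some round at least half of the colored nodes are black. The known spectral criterion for stopping this attacker requires degree of order $1/(\alpha\epsilon^2)$, so on a network of fixed degree it says nothing about small seed sets.

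We find the exact threshold for small seed sets. Fix $d\ge3$. If $\epsilon>1/(2(d-1))$, then a random $d$-regular graph withstands the attacker for all sufficiently small $\alpha$ at once. If $\epsilon<1/(2(d-1))$ and $\alpha$ is sufficiently small, then no large connected graph of maximum degree $d$ does. We also determine the threshold of the random $d$-regular graph for every $\alpha<1/2$, up to an absolute constant factor, and show that no $d$-regular graph is better by more than such a factor when $\alpha\le1/d$. Consequently, the least degree of a regular network that is resilient for all $\alpha<1/2$ is $\Theta(\epsilon^{-2}\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}
Most people judge a new product without testing it. A few early adopters form an opinion first, and everyone else follows their acquaintances. A network serves its members well if the verdict of most early adopters becomes the verdict of most people, even when a marketer decides who the early adopters are and which of them are misled.

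Zehmakan~\cite{Z} modeled this situation and asked which graphs are resilient to such manipulation. For the most powerful of his attackers, he showed that regular graphs with a sufficiently small second eigenvalue are resilient. The degree required by this condition tends to infinity as the fraction of early adopters tends to zero. The reason is that its proof needs the contest to be settled in the first round. In a sparse network with few early adopters, the contest lasts many rounds, and a small advantage gained in each of them could add up to a victory for the attacker.

Can a network of bounded degree be resilient however small the fraction of early adopters is? If so, how many connections per agent are needed? We answer both questions.

\subsection{Our Contribution}
\paragraph{The model.} We use the model of~\cite{Z}. A \emph{seeding} of an $n$-node graph consists of disjoint sets $W_0$ and $B_0$ of white and black nodes. It has \emph{size} $k=|W_0|+|B_0|$ and \emph{density} $\alpha=k/n$, and it has \emph{margin} $\epsilon$ if $|W_0|=(1/2+\epsilon)k$. In each round, every uncolored node with a colored neighbor permanently takes the majority color of its colored neighbors. Ties are broken by independent fair coins.

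\begin{definition}[strong attacker]
An $(\alpha,\epsilon)$-strong attacker sees the graph and chooses a seeding of density $\alpha$ and margin $\epsilon$. It wins in round $t$ if at least half of the colored nodes are black after that round. A sequence of graphs is resilient to it if its best probability of winning in some round tends to $0$ as $n\to\infty$.
\end{definition}

\paragraph{Small seed sets.} Let $\Gnd$ be the uniformly random $d$-regular graph, with $d\ge3$ fixed. We prove that its threshold for small $\alpha$ is exactly
\[
\epsilon=\frac{1}{2(d-1)},\qquad\text{that is,}\qquad \frac{|W_0|}{|B_0|}=\frac{d}{d-2}.
\]
Above this value, $\Gnd$ is resilient for all sufficiently small densities simultaneously (Theorem~\ref{small}). Below it, for sufficiently small densities, the attacker wins in a fixed round on \emph{every} large connected graph of maximum degree $d$. On $\Gnd$ it also wins at the end of the process (Theorem~\ref{small-tight}). Thus random regular graphs are exactly optimal in this regime. For example, three connections per agent protect any fixed majority of more than $75\%$ among a small group of early adopters.

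\paragraph{Arbitrary seed sets.} For $0<\alpha<1/2$, let $L=\log(e/\alpha)$ and
\begin{equation}\label{theta}
\theta(d,\alpha)=\frac{L}{d\log\left(2+\frac{L}{\alpha d^2}\right)}+\sqrt{L\min\{\alpha,1/d\}}.
\end{equation}
The threshold of $\Gnd$ at density $\alpha$ is $\theta(d,\alpha)$, up to an absolute constant factor. For $\alpha\le1/d$, the matching attack exists on every large $d$-regular graph (Theorems~\ref{all} and~\ref{all-tight}). These attacks win in the first round.

For comparison, the guarantee in~\cite{Z} requires $\epsilon\ge2/\sqrt{\alpha(1-\alpha)d}$ and is empty for $\alpha\le16/d$. The true threshold reaches its largest order, $\sqrt{(\log d)/d}$, at $\alpha=1/d$, and falls to order $1/d$ as $\alpha\to0$. So for large $d$, very small seed sets are the easiest to defend against. Resilience at all densities is possible with degree $O(\epsilon^{-2}\log(1/\epsilon))$, which is optimal among regular graphs (Corollary~\ref{degree}).

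\paragraph{Proof ideas.} We follow the average color of the half-edges along which the process is about to spread. In a random graph, a majority vote does not decrease a nonnegative average in expectation, and only collisions between half-edges make it fluctuate. This gives bounds that survive a union bound over all seedings and can be summed over all rounds. The exact constant comes from the first few rounds, where only collisions of white with white hurt white, and there are at most about $|W_0|$ of them. For the converse, a fractional matching argument partitions any bounded-degree graph into clusters that waste about a $2/d$ fraction of their influence, or more.

\subsection{Related Work}
The closest result is the spectral criterion of~\cite{Z}, which we state below and use when $\alpha$ exceeds an absolute constant. Alon, Feldman, Lev, and Tennenholtz~\cite{AFLT} earlier studied adversaries who mislead a network by influencing a minority of its experts. For majority dynamics in which agents may revise their opinions, see~\cite{MNT} on expanders and~\cite{ACFGP} on subverting an initial majority.

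Antunovi\'c, Dekel, Mossel, and Peres~\cite{ADMP} analyzed competing first passage percolation on $\Gnd$ from \emph{random} initial sets. The factor $1-2/d$ already appears there as the handicap of a clustered initial set. They point out that their results fail for arbitrary sets, since one color can enclose the other, and raise the question of strategic placement. For majority diffusion, we show that this handicap is the most that any placement of a small seed set can impose. Lemma~\ref{stars} uses a form of their enclosure idea.

Bounding collisions in a breadth-first exposure of $\Gnd$ is a standard method, cf.~\cite{PW}. Recently, Isaev et al.~\cite[Lemma 16]{IMMPTZ} proved, for large $d$ and small $c$, that spheres around all sets have at least a $1-100c-4(\log d)/d$ fraction of their maximum possible size, as long as that size is at most $cn$. Such volume estimates do not decide the votes in the last rounds, when most nodes are colored. Our argument follows the colors through those rounds and applies to every $d\ge3$.

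\subsection{Preliminaries}
\paragraph{Graph definitions.} Let $\hat N_t(S)$ be the set of nodes within distance $t$ of $S$. Let $e(S)$ be the number of edges inside $S$, and $e(S,S')$ the number of adjacent ordered pairs in $S\times S'$. For a $d$-regular graph, $\sigma$ is the second-largest absolute eigenvalue of the adjacency matrix, divided by $d$.

\paragraph{Model definitions.} We write $\chi_v=1$ for white and $\chi_v=-1$ for black, and set $\sgn0=0$. The set of nodes colored in round $t$ is $R_t=W_t\cup B_t$. After round $t$, the colored, white, and uncolored sets are $\hat R_t$, $\hat W_t$, and $U_t$. Put
\[
s_t=|\hat R_t|,\qquad u_t=|U_t|,\qquad \ell_t=\sum_{v\in\hat R_t}\chi_v.
\]
The attacker wins in round $t$ exactly when the \emph{lead} $\ell_t$ is at most $0$. The \emph{parents} of $v\in R_{t+1}$ are its neighbors in $R_t$, and $j_v$ is their number.

A half-edge at a node of $R_t$ is \emph{active} after round $t$ unless it leads to a parent of that node. It carries the color of its node. Let $a_t$ be the number of active half-edges, $D_t$ the sum of their colors, and $\beta_t=D_t/a_t$. In a $d$-regular graph, $\beta_0=2\epsilon$ and
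\[
a_{t+1}=\sum_{v\in R_{t+1}}(d-j_v),\qquad D_{t+1}=\sum_{v\in R_{t+1}}(d-j_v)\chi_v.
\]

\paragraph{Some inequalities.} We use the expander mixing lemma in the form
\begin{equation}\label{mix}
\left|e(S,S')-\frac{d|S||S'|}{n}\right|\le\frac{\sigma d}{n}\sqrt{|S|(n-|S|)|S'|(n-|S'|)}.
\end{equation}
By~\cite[Theorem 2.2]{Z}, an $(\alpha,\epsilon)$-strong attacker never wins on a regular graph with $\sigma\le\epsilon\sqrt{\alpha(1-\alpha)}$.

For fixed $d\ge3$, the graph $\Gnd$ has the following properties asymptotically almost surely (a.a.s.), that is, with probability $1-o(1)$.
\begin{itemize}
\item[(P1)] $\sigma\le2\sqrt{d-1}/d+o(1)$~\cite{F}. Hence $\sigma^2\le1/g$, where $g:=\max\{10/9,d/4\}$.
\item[(P2)] For each fixed $\delta>0$, we have $e(S)\le(1+\delta)|S|$ whenever $|S|/n$ is below a positive constant depending on $d$ and $\delta$~\cite[Section 4.6]{HLW}.
\item[(P3)] There are $o(n)$ cycles of each fixed length~\cite{B}.
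\end{itemize}
In the \emph{pairing model}, each node has $d$ half-edges, and these are matched uniformly at random. Properties that hold a.a.s.\ in this model hold a.a.s.\ in $\Gnd$~\cite{B}. In the pairing model we count parents with multiplicity.

The entries of a uniformly permuted vector are negatively associated. This property is preserved by adjoining independent variables and by taking nondecreasing functions of disjoint groups of variables~\cite{JP}. Hoeffding's inequality holds for such variables~\cite{DP}: a sum of $N$ of them, each in $[-1,1]$, deviates from its mean by more than $\sqrt{2\Lambda N}$ with probability at most $2e^{-\Lambda}$.

\paragraph{Assumptions.} The degree $d$ is fixed, $n\to\infty$, and $1\le k<n/2$. We ignore rounding in prescribed numbers of seeds. Logarithms are natural. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change between occurrences. Let $\theta_1$ be the first summand in~\eqref{theta}, and put
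\[
h=\sqrt{\alpha L}\le1,\qquad \Lambda=6kL=6h^2n.
\]
If $\alpha\le d^{-3}$, then $\theta_1\le C/d$ and $hL\le C\alpha^{1/3}\le C/d$. Otherwise $L\le4\log d$. Also, the logarithm in the denominator of $\theta_1$ is always at most $CL$. These observations give
\begin{equation}\label{facts}
\frac cd\le\theta\le C\sqrt{\frac{\log d}{d}},\qquad \frac{hL}{\log d}\le C\left(h+\frac1d\right),\qquad \theta\le C\sqrt{\frac Ld}\ \text{ if }\alpha\ge\frac1d.
\end{equation}

\section{Persistence of a Lead}
In this section we show that on $\Gnd$, a color that is sufficiently far ahead in both nodes and active half-edges stays ahead. We begin with a single vote.

\begin{lemma}\label{vote}
An urn contains $a$ signs with average $\beta\ge0$. Let $S$ be the sum of $j\ge1$ of them, drawn without replacement. Then $\E\sgn S\ge\beta$ and $\E\sgn S\ge\frac12\min\{1,\beta\sqrt j\}$.
\end{lemma}
\begin{proof}
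The case $\beta=0$ follows from symmetry, so let $\beta>0$. The hypergeometric formula shows that $\nu(s):=\Pr[S=s]-\Pr[S=-s]\ge0$ for $s>0$. H\"older's inequality for $\nu$ therefore gives $(\E S)^3\le(\E\sgn S)^2\,\E S^3$.

Now $S^3$ equals $(3j-2)S$ plus the sum of the products of all ordered triples of distinct draws. If $j\ge3$, the same identity for the whole urn shows that each such product has mean
\[
\frac{\beta^3a^3-(3a-2)\beta a}{a^3-(3a-2)a}\le\beta^3.
\]
Since $\E S=\beta j$, we obtain
\[
\E\sgn S\ge\frac{\beta j}{\sqrt{3j-2+(j-1)(j-2)\beta^2}}.
\]
The expression under the root is at most $j^2$ and at most $4\max\{j,\beta^2j^2\}$.
\end{proof}

Call an active half-edge \emph{clean} if it leads to an uncolored node that no other active half-edge leads to. Let $z_t$ be the number of active half-edges after round $t$ that are not clean. Let $M_t(j)$ be the expected sign of the color sum of $j$ active half-edges drawn without replacement. Define
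\[
\Gamma_t=\min\{z_t,\sqrt{\Lambda z_t},\sqrt{\Lambda n}\},\qquad m_t=\frac{(ds_t)^2}{n},\qquad Q_t=\frac{\Lambda}{\log(2+\Lambda/m_t)}.
\]
A run of the process is \emph{typical} if, for every $t$ with $a_t>0$,
\begin{align}
\Big|D_{t+1}-\sum_{v\in R_{t+1}}(d-j_v)M_t(j_v)\Big|&\le4d\,\Gamma_t,\label{t1}\\
\Big|\ell_{t+1}-\ell_t-\sum_{v\in R_{t+1}}M_t(j_v)\Big|&\le4\Gamma_t,\label{t2}\\
z_t&\le16(m_t+Q_t)\quad\text{if }u_t\ge n/2.\label{t3}
\end{align}
This definition is symmetric in the two colors.

\begin{lemma}\label{typical}
A.a.s.\ $\Gnd$ has the following property. For every seeding, the run is typical with probability at least $1-e^{-kL}$ over the coins.
\end{lemma}
\begin{proof}
Fix a seeding and a round $t$, and work in the pairing model. Condition on the pairs that meet $\hat R_{t-1}$ and on the colors in $\hat R_t$. The unexposed half-edges are the active ones and those at $U_t$. Their matching is uniform, so its law is invariant under permutations of the active half-edges. We may therefore match $a_t$ unlabeled slots in place of the active half-edges, and afterwards assign the active half-edges to the slots uniformly at random. The first step determines $R_{t+1}$, the numbers $j_v$, and the clean slots.

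Condition also on the first step. The colors $\chi_f$ of the slots $f$ are negatively associated. So are the colors $\chi_v$ for $v\in R_{t+1}$, since they are nondecreasing functions of disjoint groups of slots and coins. Moreover, $\E\chi_v=M_t(j_v)$. Let $Y=\sum_v\omega(j_v)\chi_v$, where either $\omega(j)=1$ or $\omega(j)=(d-j)/d$. By Hoeffding's inequality, $|Y-\E Y|\le\sqrt{2\Lambda n}$ except with probability $2e^{-\Lambda}$. We also have
\[
Y=\omega(1)D_t-\omega(1)\sum_{f\text{ not clean}}\chi_f+\sum_{v:\,j_v\ge2}\omega(j_v)\chi_v.
\]
The first term is fixed, and each sum has at most $z_t$ terms. Hence $|Y-\E Y|\le4z_t$ always, and $|Y-\E Y|\le2\sqrt{2\Lambda z_t}$ except with probability $4e^{-\Lambda}$. This handles~\eqref{t1} and~\eqref{t2}.

For~\eqref{t3}, match the slots one at a time. A step is a \emph{collision} if the partner is another slot or belongs to a node already reached in this round. At most $da_t$ possible partners cause a collision, and at least $d(u_t-a_t)$ do not. So each step is a collision with conditional probability at most $a_t/u_t$. As $a_t\le ds_t$ and $u_t\ge n/2$, the probability of at least $y$ collisions is at most $(2em_t/y)^y$. Take $y=\lceil8(m_t+Q_t)\rceil$ and $x=\Lambda/m_t$. Then
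\[
\frac{y}{2em_t}\ge\frac4e\left(1+\frac{x}{\log(2+x)}\right)\ge\sqrt{2+x},
\]
so this probability is at most $e^{-\Lambda}$. Since $z_t$ is at most twice the number of collisions, this handles~\eqref{t3}.

There are at most $n$ rounds, and $e^{kL}\ge en$. Thus a fixed seeding has an atypical run with probability at most $Ce^{-5kL}$ over the graph and the coins. By Markov's inequality, the graph violates the lemma for this seeding with probability at most $Ce^{-4kL}$. There are at most $2^k\binom nk\le e^{2kL}$ seedings of size $k$. The total failure probability is at most $\sum_kCe^{-2kL}\le C/n$.
\end{proof}

For the rest of the section, the graph satisfies (P1). Let $T\ge1$ be the first round with $s_T>n/2$.

\begin{lemma}\label{growth}
Every seeding satisfies the following.
\begin{itemize}
\item[(a)] $s_{t'}\ge g^{t'-t}s_t/2$ for $t\le t'<T$, and $u_{T+i}\le g^{-i}n$ for $i\ge0$.
\item[(b)] $s_{t+1}\ge c\min\{n,ds_t\}$ for all $t$.
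\item[(c)] $a_t\ge cds_t$ for $t\le T$, and $a_t\ge cdu_t$ for $t\ge T$.
\end{itemize}
\end{lemma}
\begin{proof}
No edge joins $\hat R_t$ to $U_{t+1}$, so~\eqref{mix} gives $s_{t+1}u_t\ge gs_tu_{t+1}$. Thus $s_t/u_t$ grows by a factor of at least $g$ in each round, which implies (a) and (b). Next, $a_t\ge e(\hat R_t,U_t)\ge(1-\sigma)ds_tu_t/n$. This gives all of (c) except $a_T\ge cds_T$. For that, note that $u_{T-1}\ge n/2$, and so
\[
a_T+du_T=e(U_{T-1},U_{T-1})\ge(1-\sigma)dn/4.
\]
We already know that $du_T\le Ca_T$, so $a_T\ge cdn$.
\end{proof}

Let $\xi_t=\Gamma_t/s_{t+1}$ be the relative error in round $t+1$. These errors have a small sum, even though $T$ is unbounded.

\begin{lemma}\label{errors}
In a typical run, for $0\le\tau\le T$,
\[
\sum_{t=\tau}^T\xi_t\le C\left(g^{-\tau/2}\theta_1+h+\frac{hL}{\log d}\right).
\]
\end{lemma}
\begin{proof}
If $t=T$ or $ds_t>n$, then $s_{t+1}\ge cn$, and so $\xi_t\le Ch$. Otherwise $s_{t+1}\ge cds_t$, and~\eqref{t3} gives $\Gamma_t\le C(\min\{m_t,\sqrt{\Lambda m_t}\}+Q_t)$. Therefore, for every $t<T$,
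\[
\xi_t\le C\left(\min\left\{\frac{ds_t}{n},h\right\}+\frac{Q_t}{ds_t}\right).
\]
Consider the first summand. By Lemma~\ref{growth}(a), the rounds with $ds_t/n<h$ contribute at most $Ch$ in total. The number of other rounds before $T$ is at most $1+\log(d/h)/\log g\le C(1+L/\log d)$.

For the second summand, put $\rho=s_t/k\ge1$. Since $m_t=\rho^2m_0$,
\[
\log(2+\Lambda/m_0)\le\log(2+\Lambda/m_t)+2\log\rho\le C\sqrt\rho\,\log(2+\Lambda/m_t).
\]
Hence $Q_t/(ds_t)\le C\rho^{-1/2}Q_0/(dk)\le Cg^{-t/2}\theta_1$. Summing over $t\ge\tau$ finishes the proof.
\end{proof}

\begin{lemma}\label{persist}
There is an absolute constant $c_1>0$ with the following property. Suppose that in a typical run, for some $\tau\le T$ and $\eta>0$,
\[
\beta_\tau\ge\eta,\qquad \ell_\tau\ge\eta s_\tau,\qquad \sum_{t=\tau}^T\xi_t\le c_1\eta.
\]
If $\eta>16/d$ or $h\le c_1\eta^3$, then $\ell_t>0$ for all $t\ge\tau$. The same holds with the colors exchanged.
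\end{lemma}
\begin{proof}
Whenever $\beta_t\ge0$, Lemma~\ref{vote} and typicality give
\begin{equation}\label{step}
D_{t+1}\ge\beta_ta_{t+1}-4d\,\Gamma_t,\qquad \ell_{t+1}\ge\ell_t+\beta_t(s_{t+1}-s_t)-4\Gamma_t.
\end{equation}
For $t<T$, the first inequality and Lemma~\ref{growth}(c) yield $\beta_{t+1}\ge\beta_t-C\xi_t$. If $c_1$ is small, induction gives $\beta_t\ge3\eta/4$ for $\tau\le t\le T$. Summing the second inequality, we get
\[
\ell_t\ge\frac{3\eta}{4}s_t-4s_t\sum_{i=\tau}^{t-1}\xi_i\ge\frac\eta2s_t\qquad(\tau\le t\le T+1).
\]
In particular, $\ell_{T+1}\ge\eta n/4$. If $\eta>16/d$, then $u_{T+1}\le4n/d<\eta n/4$, so the remaining nodes cannot erase the lead.

Suppose instead that $h\le c_1\eta^3$. Let $T'$ be the first round after $T$ with $u_{T'}<\eta n/8$. Lemma~\ref{growth} gives $T'-T\le C/\eta$, and $a_t\ge c\eta dn$ for $T<t<T'$. As $\Gamma_t\le Chn$ in every round, induction with~\eqref{step} gives $\beta_t\ge3\eta/4-Ch/\eta^2\ge0$ for $T<t<T'$. It follows that $\ell_t\ge\eta n/4-Chn/\eta\ge\eta n/8$ for $T<t\le T'$. Fewer than $\eta n/8$ nodes are colored later.
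\end{proof}

\section{Small Seed Sets}
\begin{theorem}\label{small}
Fix $d\ge3$ and $\epsilon\in\left(\frac1{2(d-1)},\frac12\right)$. There are $\alpha_0,c',C'>0$, depending on $d$ and $\epsilon$, such that a.a.s.\ $\Gnd$ has the following property. For every seeding of size $k\le\alpha_0n$ and margin at least $\epsilon$, the probability that the attacker wins in some round is at most $C'e^{-c'k}$.
\end{theorem}
\begin{proof}
Put $q=d-1$, $\gamma=2q\epsilon-1>0$, and $\eta=\gamma/(2d)$. By~\eqref{facts}, we can first choose an integer $\tau\ge1$ and then $\alpha_0$ such that, for all $\alpha\le\alpha_0$, the bound in Lemma~\ref{errors} is at most $c_1\eta$ and $h\le c_1\eta^3$. Note that $s_\tau\le(d+1)^\tau k$. After decreasing $\alpha_0$, we have $\tau<T$, and (P2) gives
\begin{equation}\label{sparse}
e(\hat W_\tau)\le|\hat W_\tau|+\gamma k/8.
\end{equation}
By Lemmas~\ref{typical} and~\ref{persist}, it suffices to show that, with the required probability, $\beta_\tau\ge\eta$ and $\ell_t\ge\eta s_t$ for all $t\le\tau$.

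Let $w_v$ and $b_v$ be the numbers of white and black parents of $v$. Define
\[
y_t=e(W_t)+\sum_{v\in W_{t+1}}(w_v-1).
\]
Every white non-seed node has a white parent, so all these terms are nonnegative. Counting the edges inside $\hat W_\tau$ and using~\eqref{sparse}, we find
\begin{equation}\label{waste}
\sum_{t<\tau}y_t\le e(\hat W_\tau)-(|\hat W_\tau|-|W_0|)\le|W_0|+\gamma k/8.
\end{equation}

For nonnegative integers $w,b$ with $1\le w+b\le d$, checking the cases $w>b$, $w=b$, and $w<b$ shows that
\begin{align*}
(d-w-b)\sgn(w-b)&\ge q(w-b)-d(w-1)\mathbf 1_{\{w>b\}},\\
\sgn(w-b)&\ge(w-b)-(w-1)\mathbf 1_{\{w>b\}}.
\end{align*}
Furthermore,
\[
\sum_{v\in R_{t+1}}(w_v-b_v)=D_t-2e(W_t)+2e(B_t).
\]
Given the past, the tied nodes contribute to each of $D_{t+1}$ and $\ell_{t+1}-\ell_t$ a sum of at most $(d+1)^\tau k$ independent symmetric terms bounded by $d$. By Hoeffding's inequality, all these contributions for $t<\tau$ are at least $-\gamma k/(4\tau)$, except with probability $C'e^{-c'k}$. On that event, since $d\le2q$,
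\[
D_{t+1}\ge q(D_t-2y_t)-\frac{\gamma k}{4\tau},\qquad \ell_{t+1}-\ell_t\ge D_t-2y_t-\frac{\gamma k}{4\tau}.
\]
By induction and~\eqref{waste}, both $D_t/q^t$ for $t\le\tau$ and $(\ell_{t+1}-\ell_t)/q^t$ for $t<\tau$ are at least
\[
D_0-2\sum_{i<\tau}y_i-\frac{\gamma k}4\ge(d-2)|W_0|-d|B_0|-\frac{\gamma k}2\ge\frac{\gamma k}2.
\]
Finally, $s_{t+1}-s_t\le a_t\le dq^tk$ and $\ell_0\ge2\epsilon k\ge\eta k$. This gives both required bounds.
\end{proof}

\paragraph{Tightness.} No choice of connected network improves the constant in Theorem~\ref{small}, not even an irregular one. The attack rests on the following partition.

\begin{lemma}\label{partition}
For $d\ge2$ and $\delta\in(0,1)$ there is an $M$ with the following property. Every graph of maximum degree at most $d$ with nonnegative edge weights has a partition into parts of at most $M$ nodes, such that the edges inside parts carry at least a $2/d-\delta$ fraction of the total weight.
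\end{lemma}
\begin{proof}
Consider the bipartite incidence graph between nodes and edges, where each incidence has the weight of its edge. Giving value $1/d$ to every incidence defines a fractional matching with $2/d$ times the total edge weight. The bipartite matching polytope is integral, so some matching is at least as heavy. Keep the matched edges, and direct each away from its matched node. All out-degrees are at most one.

Choose $r$ with $(1-\delta/2)^r\le\delta/2$, and mark each arc independently with probability $\delta/2$. Delete all marked arcs, and also the first arc of every directed path of $r$ unmarked arcs. Each arc is deleted with probability at most $\delta$, so some outcome retains the required weight. In each remaining component, some node can be reached from all others, because out-degrees are at most one. Directed paths have fewer than $r$ arcs, so each component has at most $(d+1)^r$ nodes. Take the components as parts.
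\end{proof}

\begin{theorem}\label{small-tight}
Fix $d\ge2$ and $0<\epsilon<\frac1{2(d-1)}$. There are $t\in\mathbb N$ and $\alpha_0>0$ such that the following holds for each fixed $\alpha\in(0,\alpha_0]$ and all large $n$. On every connected $n$-node graph of maximum degree at most $d$, an $(\alpha,\epsilon)$-strong attacker can win in round $t$, regardless of the coins. If $d\ge3$, then a.a.s.\ on $\Gnd$ it also wins in all later rounds with probability $1-o(1)$.
\end{theorem}
\begin{proof}
The assumption on $\epsilon$ says that
\[
\kappa:=(1/2-\epsilon)-(1/2+\epsilon)(1-2/d)>0.
\]
Fix any $t\ge4/\kappa$. Let $N$ be the average of $|\hat N_t(x)|$ over all nodes $x$. By connectivity, $N>t$. Choose a spanning tree of each ball $\hat N_t(x)$, and weight each edge by the number of these trees that contain it. The total weight is $(N-1)n$. Apply Lemma~\ref{partition} with $\delta=\kappa/4$. The number of parts meeting a ball is at most one more than the number of its tree edges that join different parts. Summing over all balls gives
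\begin{equation}\label{reach}
\sum_{\text{parts }P}|\hat N_t(P)|\le n+\left(1-\frac2d+\frac\kappa4\right)Nn\le\left(1-\frac2d+\frac\kappa2\right)Nn.
\end{equation}

Make each part white independently with probability $p=(1/2+\epsilon)\alpha$. Make each remaining node black independently with probability $(1/2-\epsilon)\alpha/(1-p)$. Let $X=|\hat N_t(W_0)|$ and $Y=|\hat N_t(B_0)\setminus\hat N_t(W_0)|$. Whatever the coins are, $\ell_t\le X-Y$ and $s_t=X+Y$. By~\eqref{reach}, inclusion--exclusion within each ball, and a union bound, respectively,
\[
\E X\le\left(\frac12-\epsilon-\frac\kappa2\right)\alpha Nn,\qquad \E Y\ge\left(\frac12-\epsilon\right)\alpha Nn-O_{d,t}(\alpha^2n),\qquad \E s_t\le\alpha Nn.
\]
Each random choice has a bounded effect on $X$, $Y$, $|W_0|$, and $|B_0|$. So in some outcome all four are within $o(n)$ of their means. Changing $o(n)$ seeds makes the density and margin exact and changes $X$ and $Y$ by $o(n)$. If $\alpha_0$ is small, the resulting seeding satisfies
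\[
\ell_t\le-\kappa\alpha Nn/3\le-\kappa s_t/4.
\]
This proves the first claim.

Now consider $\Gnd$, and put $\eta=\kappa/(8d)$. Choose $t$ large and then $\alpha_0$ small, so that $8g^{-t}\le\kappa/16$, $t<T$, $h\le c_1\eta^3$, and the bound in Lemma~\ref{errors} for $\tau=t$ is at most $c_1\eta$. Each white non-seed node has an edge to a white parent, and neither half of that edge is active. Thus at most $(d-2)|\hat W_t|+2k$ active half-edges are white. For small $\alpha_0$, (P2) gives $a_t\ge(d-2-\kappa/16)s_t$. Since $k\le2g^{-t}s_t$,
\[
D_t\le(d-2)\ell_t+4k+\kappa s_t/16\le-\kappa s_t/8.
\]
Hence $\beta_t\le-\eta$. Lemmas~\ref{typical} and~\ref{persist}, with the colors exchanged, prove the second claim.
\end{proof}

\section{Arbitrary Seed Sets}
\begin{theorem}\label{all}
There is an absolute constant $K$ such that, for every fixed $d\ge3$, a.a.s.\ $\Gnd$ has the following property. For every seeding of size $1\le k<n/2$ and margin at least $K\theta(d,k/n)$, the probability that the attacker wins in some round is at most $(k/(en))^k$.
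\end{theorem}
\begin{proof}
Let $\epsilon\ge K\theta$ be the margin. By Lemma~\ref{typical}, it suffices to show that the attacker loses every typical run. We choose a small absolute constant $\alpha_1$ first, and then a large $K$.

\emph{Case 1: $\alpha\ge\alpha_1$.} Here $\epsilon\ge K\sqrt{\alpha_1/d}$. For large $K$, we have $\sigma\le2/\sqrt d\le\epsilon\sqrt{\alpha(1-\alpha)}$, and the criterion of~\cite{Z} applies.

\emph{Case 2: $\alpha d\le64$.} Here $h\le8\theta$, so Lemma~\ref{errors} and~\eqref{facts} give $\sum_{t\le T}\xi_t\le C\theta$. Also $\epsilon\ge cK/d$. For large $K$, Lemma~\ref{persist} applies with $\tau=0$ and $\eta=2\epsilon$.

\emph{Case 3: $64/d<\alpha<\alpha_1$.} Now $\theta_1\le Ch$ and $L\le2\log d$, so $\sum_{t\le T}\xi_t\le Ch$. We show that the first round amplifies the margin well beyond this error. Let $\deg_{R_0}(v)$ be the number of seeds adjacent to $v$. By (P1),
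\[
\sum_v(\deg_{R_0}(v)-\alpha d)^2\le\sigma^2d^2k\le4d\alpha n.
\]
So fewer than $n/4$ nodes have $|\deg_{R_0}(v)-\alpha d|>\alpha d/2$. Consequently, at least $n/4$ non-seed nodes satisfy $\alpha d/2\le j_v\le3d/4$. Put $\zeta=\min\{1,\epsilon\sqrt{\alpha d}\}$. Lemma~\ref{vote} gives $M_0(j_v)\ge\zeta/2$ for these nodes and $M_0(j_v)\ge0$ for the rest of $R_1$. By~\eqref{t1} and~\eqref{t2},
\[
D_1\ge(\zeta/32-Ch)dn,\qquad \ell_1\ge(\zeta/8-Ch)n.
\]
We have $\zeta/h\ge\min\{1/h,K\}$, which is as large as we wish when $\alpha_1$ is small and $K$ is large. Also $\zeta\ge\epsilon\ge cK/d$. Thus Lemma~\ref{persist} applies with $\tau=1$ and $\eta=\zeta/64$.
\end{proof}

\paragraph{Tightness.} The function $\theta$ has the right order for all $d$ and $\alpha$. The attacks are constructed in Appendix~\ref{app}.

\begin{theorem}\label{all-tight}
There is an absolute constant $c_0>0$ such that the following holds for fixed $d\ge3$, $\alpha\in(0,1/2)$, and $0<\epsilon\le c_0\theta(d,\alpha)$. A.a.s.\ on $\Gnd$, an $(\alpha,\epsilon)$-strong attacker can win in round $1$ with probability at least $1/2$. If $\alpha\le1/d$, it can do so on every sufficiently large $d$-regular graph.
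\end{theorem}

\begin{corollary}\label{degree}
Let $0<\epsilon<1/2$, and consider sequences of connected graphs with $n\to\infty$.
\begin{itemize}
\item[(a)] If $1/(2\epsilon)$ is not an integer, the least maximum degree that permits resilience to $(\alpha,\epsilon)$-strong attackers for all sufficiently small $\alpha$ is $\lfloor1/(2\epsilon)\rfloor+2$.
\item[(b)] Among regular graphs, the least degree that permits resilience for all $\alpha\in(0,1/2)$ is $\Theta(\epsilon^{-2}\log(1/\epsilon))$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Theorems~\ref{small} and~\ref{small-tight}. The upper bound in (b) follows from Theorem~\ref{all} and~\eqref{facts}. For the lower bound, Theorem~\ref{small-tight} excludes $d=2$. For $d\ge3$, Theorem~\ref{all-tight} with $\alpha=1/d$ forces $\epsilon>c_0\sqrt{(\log d)/d}$.
\end{proof}

\section{Conclusion}
Bounded degree is enough to stop a strong attacker at every seed density. Random regular graphs achieve this with the least possible order of degree among regular graphs, and for small densities they attain the best threshold among all connected graphs of the same maximum degree. Unlike the spectral criterion, our positive results use the fairness of the tie-breaking coins.

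Three questions remain open. First, on a general graph, Theorem~\ref{small-tight} gives a win in a fixed round. If only the final coloring counts, Lemma~\ref{stars} still forces degree $\Omega(1/\epsilon)$ for small $\alpha$, but we have proved the exact constant only for $\Gnd$. Does it hold for all graphs? Second, does Theorem~\ref{all-tight} extend to all regular graphs when $\alpha>1/d$? Third, can graphs with the guarantee of Theorem~\ref{small} be constructed explicitly?

\appendix
\section{Proof of Theorem~\ref{all-tight}}\label{app}
We use three attacks. The first saves black seeds by enclosure.

\begin{lemma}\label{stars}
Consider a graph whose degrees lie between $1$ and $d$, and let $\alpha<1/2$ and
\[
\epsilon\le\min\left\{\frac1{4(d+1)},\frac1{4\alpha(d^2+1)}\right\}.
\]
For any prescribed $t\ge1$, including $t=n$, an $(\alpha,\epsilon)$-strong attacker can win in round $t$ with probability at least $1/2$.
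\end{lemma}
\begin{proof}
Put $m=2\epsilon k$. Since $2m\le n/(d^2+1)$, we can greedily choose $2m$ \emph{centers} with disjoint closed neighborhoods. Since $m(d+1)\le k/2$, there are two disjoint sets of size $(1/2+\epsilon)k$, each containing $m$ of these neighborhoods. Color one set white and the other black. By symmetry, one of the two ways of doing so gives $\Pr[\ell_t\le0]\ge1/2$. Now remove the $m$ black centers from the seed set. They become black in round $1$, and no other node is affected.
\end{proof}

Let $K_1$ and $d_0$ be large absolute constants, chosen below. If $c_0$ is small enough, Lemma~\ref{stars} proves the theorem when $d\le d_0$, and also when $\alpha\le1/d$ and $\theta\le K_1/d$. Two cases remain.

\subsection{The case $\alpha\le1/d$ and $\theta>K_1/d$}
Let the graph be any $d$-regular graph. By~\eqref{facts}, taking $K_1$ large makes $\alpha$ as small as we wish. The attacker places half of the white seeds at random and the other half where they are least useful.

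We first allow several seed \emph{points} on one node. The \emph{score} of a configuration is the sum, over all nodes $u$, of the sign of the color sum of the points on neighbors of $u$. Adding or removing a point changes the score by at most $d$. For a genuine seeding, $\E\ell_1$ is at most the score plus $2k$.

Put $\lambda=\alpha/4$ and $\mu=\lambda d\le1/4$. Each node $v$ independently receives a first batch of $\Poi(\lambda)$ white points. After seeing this batch, we choose intensities $p_v\ge0$ with $\sum_vp_v=\lambda n$. Each node then independently receives $\Poi(p_v)$ more white points and $\Poi(2\mu)$ black points.

\paragraph{The expected score.} Let $\phi(j)=\E\sgn(j-\Poi(2\mu))$ for integers $j\ge0$. Its increments $\phi(j+1)-\phi(j)=\Pr[\Poi(2\mu)\in\{j,j+1\}]$ are decreasing. Therefore $\Psi_j(y):=\E\phi(j+\Poi(y))$ is concave in $y$. The derivative $\psi(j):=\Psi_j'(\mu)$ lies in $[0,1]$, is decreasing in $j$, and satisfies
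\[
\psi(0)-\psi(1)\ge e^{-3\mu}(1-2\mu^2)\ge1/3.
\]
Let $J_u$ be the number of first-batch points on neighbors of $u$, and define
\[
H_v=\E\psi(\Poi(\mu))-\frac1d\sum_{u\sim v}\psi(J_u)\le1.
\]
Given the first batch, concavity and $\sum_vp_v=\lambda n$ bound the expected score:
\begin{equation}\label{score}
\sum_u\Psi_{J_u}\Big(\sum_{v\sim u}p_v\Big)\le\sum_u\Psi_{J_u}(\mu)+d\lambda\sum_vH_v-d\sum_vp_vH_v.
\end{equation}
The first two sums on the right have mean zero. So we look for nodes where $H_v$ is large.

\paragraph{Nodes of little use to white.} Fix $v$ and a set of exactly $d^2$ nodes containing all neighbors of its neighbors. The number $N$ of first-batch points in this set is Poisson with mean $m=\lambda d^2$. Put $A=c_2\theta d$, where $c_2\le1/12$ is a small absolute constant and $K_1\ge90/c_2$. Then $A\ge1$ and $A\ge2c_2\sqrt m$.

Stirling's formula gives $\Pr[N=i]\ge\exp(-(i-m)\log(i/m))/(e\sqrt i)$ for $i>m$. Summing over the integers in $[m+A,m+3A]$, we get
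\[
\Pr[N\ge m+A]\ge c\exp\big(-3A\log(1+3A/m)\big).
\]
Write $x=L/(\alpha d^2)$ and $f(x)=1/\log(2+x)+1/\sqrt x$. Then $A=c_2Lf(x)$ and $3A/m\le xf(x)$. The function $f(x)\log(1+xf(x))$ tends to $1$ at both $0$ and $\infty$, so it is bounded. For small $c_2$, it follows that
\begin{equation}\label{tail}
\Pr[N\ge m+A]\ge ce^{-L/4}\ge c\alpha^{1/4}.
\end{equation}

Given $N$, each $J_u$ with $u\sim v$ has law $\Bin(N,1/d)$. Let $N_0=\lceil m+A\rceil$, which is at most $d$ for small $c_2$. By Le Cam's inequality, $\Bin(N_0,1/d)$ is within total variation distance $1/d$ of $\Poi(N_0/d)$. The function $y\mapsto\E\psi(\Poi(y))$ has derivative at most $-e^{-y}/3\le-1/9$ on $[0,1]$. Since $\psi$ is decreasing, whenever $N\ge N_0$ we have
\[
\E[H_v\mid N]\ge c_2\theta/9-1/d\ge c_2\theta/10.
\]
Let $H_v^*=H_v$ if $H_v\ge c_2\theta/20$, and $H_v^*=0$ otherwise. From~\eqref{tail} and $\theta\ge\sqrt\alpha$, we obtain $\E H_v^*\ge c\theta\alpha^{1/4}\ge c\alpha^{3/4}$.

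\paragraph{Choosing the seeds.} Consider the first two sums on the right of~\eqref{score}, the sum $\sum_vH_v^*$, the number of first-batch points, and the number of pairs of them on a common node. Each has variance $O(n)$ for fixed $d$. Fix a first batch for which all are within $o(n)$ of their means.

The occupied nodes contribute at most $\lambda n+o(n)$ to $\sum_vH_v^*$. As $\alpha$ is small, the unoccupied nodes contribute at least $c\alpha^{3/4}n$. Set $p_v=0$ on occupied nodes and $p_v=\rho H_v^*$ elsewhere, with $\rho$ chosen so that $\sum_vp_v=\lambda n$. Then $\rho\le C\alpha^{1/4}\le1/2$. For $S=\sum_vp_vH_v$, we have
\[
S\ge c_2\theta k/80,\qquad \sum_vp_v^2=\rho S.
\]
Now add the remaining points. The expected score is at most $-dS+o(n)$. The expected number of pairs of points on a common node is at most $C\alpha k+\rho S/2$. Each color has $k/2+o(n)$ points in expectation. Again all variances are $O(n)$, so some outcome satisfies these estimates up to $o(n)$.

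Move surplus points to empty nodes, at a cost of at most $2d$ each. Adjust $o(n)$ points so that each color has $k/2$ of them, and recolor $\epsilon k$ black points white. This is a seeding of density $\alpha$ and margin $\epsilon$, and
\[
\E\ell_1\le-dS/2+Cd\alpha k+2d\epsilon k+2k+o(n)\le-c\theta dk.
\]
The last step uses $\alpha\le1/d<\theta/K_1$ and $\epsilon\le c_0\theta$, with $K_1$ large and $c_0$ small. The coins are independent, so $\ell_1<0$ with probability $1-o(1)$.

\subsection{The case $\alpha>1/d$ and $d>d_0$}
The attacker now places black seeds next to nodes whose vote is close, and white seeds next to nodes whose vote is not. The rule is local, so by (P3) we can compute expectations on the $d$-regular tree, with a total error of $o(n)$.

\paragraph{The rule.} Independently, each node is \emph{early} with probability $\alpha/2$, a \emph{candidate} with probability $1/2$, and a \emph{voter} otherwise. Early nodes are seeds with independent fair colors. Below, atoms of distributions are split using private randomness, so that quantiles are exact.

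For a voter $u$, let $Z_u$ be the color sum of its early neighbors. Give $u$ the label $x_u=1$ if $|Z_u|$ is in the lower half of its distribution given the number of early neighbors, and $x_u=-1$ otherwise. For a candidate $v$ with $n_v$ voter neighbors, let $X_v$ be the sum of their labels. On the tree these labels are independent fair signs. \emph{Select} $v$ as a seed if $|X_v|$ is in the top $\alpha$ fraction of its distribution given $n_v$. Give it the color $-\sgn X_v$, or a fair color if $X_v=0$. Each node is now a seed with probability $\alpha$, and both colors are equally likely.

\paragraph{The expected votes.} The seeds adjacent to an unselected candidate have independent fair colors, so it contributes zero to $\E\ell_1$.

Consider a voter $u$ and a candidate neighbor $v$. By symmetry, the selection of $v$ is independent of $x_u$. Given $x_u$ and selection, the color of $v$ has mean $-bx_u$, where
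\[
b=\E\big[\,|X_v|/n_v\;\big|\;v\text{ is selected}\,\big],\qquad n_v\sim1+\Bin(d-1,(1-\alpha)/2).
\]
Here $L\le\log(ed)$, and $n_v\ge d/8$ except with probability $e^{-cd}$. For such $n_v$, the standard upper and lower binomial tail bounds show that the top $\alpha$ fraction of $|X_v|$ has mean $\Theta(\sqrt{n_vL})$. Thus $c\sqrt{L/d}\le b\le C\sqrt{L/d}$.

Condition on the numbers $m$ and $j$ of early and selected neighbors of $u$. The selected neighbors have color sum $-x_uY$, where $Y$ is a sum of $j$ independent signs of mean $b$, independent of $(Z_u,x_u)$. For $y>0$, let $\nu(y)=\Pr[Y=y]-\Pr[Y=-y]\ge0$. For $z\ge0$, let
\[
F(z)=\tfrac12\E[\sgn(Y+z)+\sgn(Y-z)]=\sum_{y>0}\nu(y)\,\frac{1+\sgn(y-z)}2.
\]
This function is nonincreasing. Let $Z'$ and $Z''$ be independent, with the laws of $|Z_u|$ given $x_u=1$ and $x_u=-1$, respectively. Then $Z'\le Z''$. Since $Z_u$ is symmetric given $x_u$, the expected vote of $u$ is
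\begin{equation}\label{swing}
\E\sgn(Z_u-x_uY)=-\tfrac12\E[F(Z')-F(Z'')]\le0.
\end{equation}

Suppose that $1\le j\le2\alpha d$, so that $b^2j\le C$. We have
\[
\sum_yy\nu(y)=bj,\qquad \sum_yy^3\nu(y)\le Cbj^2,\qquad \nu(y)\le by\Pr[|Y|=y],
\]
where the last bound follows from $\tanh(y\operatorname{artanh}b)\le by$. For a large absolute constant $C_1$, the ranges $y\le\sqrt j/2$ and $y>C_1\sqrt j$ therefore contribute at most $bj/4$ each to the first sum. So $\nu$ has mass at least $cb\sqrt j$ between them, and~\eqref{swing} is at most
\[
-cb\sqrt j\;\Pr\big[|Z_u|\le\sqrt j/2\big]\,\Pr\big[|Z_u|>C_1\sqrt j\big].
\]
Let $m^*$ be a large absolute constant. By the de Moivre--Laplace theorem, both probabilities are at least $c$ if
\[
\alpha d/4\le j\le2\alpha d,\qquad \max\{m^*,\alpha d/4\}\le m\le2m^*\alpha d,\qquad m\text{ is even}.
\]
Each neighbor of $u$ is, independently, early with probability $\alpha/2$ and selected with probability $\alpha/2$. Hence these conditions hold with probability at least $c$. For large $\alpha d$ this follows from Chebyshev's inequality and $\Pr[m\text{ is even}]\ge1/2$. For bounded $\alpha d>1$ it follows from Poisson approximation, since $d_0$ is large. A node is a voter with probability at least $1/4$, so
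\[
\E\ell_1\le-cb\sqrt{\alpha d}\,n+o(n)\le-chn.
\]

\paragraph{Creating the margin.} Recolor each black selected candidate white, independently with probability $4\epsilon$. White seeds now outnumber black ones by $2\epsilon\alpha n+o(n)$ in expectation. For a non-seed node with $j$ selected neighbors, their colors remain conditionally independent, and their common mean moves by at most $8\epsilon$. It stays in $[-1/2,1/2]$ when $d_0$ is large. On this interval, the expectation of any $[-1,1]$-valued function of $j$ such signs has derivative at most $2\sqrt j$ in absolute value, by Cauchy--Schwarz. Hence
\[
\E\ell_1\le\big(-ch+C\epsilon\sqrt{\alpha d}\big)n+o(n)\le-chn/2,
\]
because $\epsilon\le Cc_0\sqrt{L/d}$ by~\eqref{facts} and $c_0$ is small.

The randomness at each node has a bounded effect on $\ell_1$, $|W_0|$, and $|B_0|$. So all three are within $o(n)$ of their means with probability $1-o(1)$. Fix a seeding for which this holds with probability $1-o(1)$ over the coins. Changing $o(n)$ seeds makes the density and margin exact and changes $\ell_1$ by $o(n)$. The attacker therefore wins in round $1$ with probability $1-o(1)$. \qed

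\end{document}
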